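\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bf Stability Threshold and Small Periodic Orbits in the Rapid Stabilization of a Kuramoto-Sivashinsky Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Coron and L\"u stabilized a Kuramoto-Sivashinsky equation locally by a linear boundary feedback which shifts the spectrum by an arbitrarily large amount $a$. We study how small the initial data must be as $a\to+\infty$. The anti-diffusion parameter is assumed to avoid a locally finite set, which does not meet $(0,5\pi^2)$. We prove that the largest $L^2$-ball whose trajectories stay in the unit ball and tend to zero has a radius of exact order $a^{14/3}e^{-2\sqrt2a^{1/4}}$. We also construct a nonconstant periodic solution of the closed-loop system with amplitude of order $a^{10/3}e^{-\sqrt2a^{1/4}}$. Hence the largest ball centered at zero in the basin of attraction shrinks to a point. Both phenomena also occur when only the modes decaying more slowly than $e^{-at}$ are fed back and their poles are moved to real values in $[-Ma,-a]$, with $M$ fixed.
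\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93D15, 35Q53, 35B10.

\medskip
\noindent{\bf Key Words}. Kuramoto-Sivashinsky equation, rapid stabilization, basin of attraction, periodic solution.

\section{Introduction}

Let $\la>0$. We are concerned with the Kuramoto-Sivashinsky (K-S) system
\begin{equation}\label{ks}
\left\{\begin{array}{ll}
v_t+v_{xxxx}+\la v_{xx}+vv_x=0, & t>0,\ x\in(0,1),\\[1mm]
v(t,0)=v(t,1)=v_{xx}(t,1)=0, & t>0,\\[1mm]
v_{xx}(t,0)=f(t)=F(v(t,\cdot)), & t>0,\\[1mm]
v(0,\cdot)=v^0\in L^2(0,1).
\end{array}\right.
\end{equation}
The feedback law $F$ is a continuous linear form on $L^2(0,1)$, which we identify with a real function. We write $|\cdot|_2$ for the norm of $L^2(0,1)$, and $\langle g,h\rangle=\int_0^1gh\,dx$, without conjugation. For $j\ge1$, put
$$
\varphi_j(x)=\sqrt2\sin(j\pi x),\qquad b_j=\varphi_j'(0)=\sqrt2j\pi,\qquad \la_j=j^4\pi^4-\la j^2\pi^2 .
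$$
A solution on $[0,T]$ is an element $v$ of $X_T=C^0([0,T];L^2)\cap L^2(0,T;H^2\cap H^1_0)$ with $v(0)=v^0$, whose coefficients $v_j=\langle v,\varphi_j\rangle$ satisfy
\begin{equation}\label{modes}
v_j'+\la_jv_j=-b_jf+\frac12\int_0^1\varphi_j'v^2dx .
\end{equation}
Uniqueness, and existence for small data, are proved in \cite[Theorem 1.1]{CL}. Since $|vv_x|_{L^2(0,T;L^2)}\le CT^{1/8}|v|_{X_T}^2$, the same fixed point argument applies to all data on a short time interval. The identity
\begin{equation}\label{energy}
\frac12\frac d{dt}|v|_2^2+|v_{xx}|_2^2=\la|v_x|_2^2-f(t)v_x(t,0)
\end{equation}
then shows that every solution is global.

Let us recall what is known on the boundary stabilization of this equation. In \cite{LK}, Liu and Krstic obtained global stabilization, with other boundary conditions, for $\la<4\pi^2$. In \cite{Cerpa}, Cerpa stabilized the linear clamped equation for noncritical $\la$ by shifting finitely many poles. In \cite{CL}, Coron and L\"u treated \eqref{ks} under the assumptions
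$$
\la\notin\cN=\{(j^2+k^2)\pi^2:\ j,k\ge1,\ j\ne k\},\qquad a\notin\cN_1=\{\la_j-\la_k:\ j,k\ge1\}.
$$
They constructed the solution $k\in H^2\cap H_0^1((0,1)^2)$ of
\begin{equation}\label{kernel}
\left\{\begin{array}{l}
k_{xxxx}+\la k_{xx}-k_{yyyy}-\la k_{yy}+ak=a\delta(x-y),\\[1mm]
k_{yy}(x,0)=k_{yy}(x,1)=k_y(x,0)=k_{xx}(1,y)=0,
\end{array}\right.
\end{equation}
and used the feedback $F_a=k_{xx}(0,\cdot)\in L^2(0,1)$. They proved \cite[Theorem 1.2]{CL} that, if $a>0$ and $0<\nu<a+\min_j\la_j$, then there are $r,C>0$ such that
\begin{equation}\label{decay}
|v^0|_2\le r\quad\Longrightarrow\quad |v(t)|_2\le Ce^{-\nu t}|v^0|_2\quad\mbox{for all }t\ge0 .
\end{equation}
This Fredholm method was extended to variable $\la$, with two inputs, in \cite{BKS}, and to other target systems in \cite{MK}.

The dependence of the constants on the decay rate has been studied recently. In \cite{GHMXZ}, for linear systems of order $\alpha>1$, the authors computed the Fredholm transform explicitly and bounded it and its inverse by $Ce^{ca^{1/\alpha}}$ along a sequence of values of $a$. In \cite{XXZ}, the authors stabilized the Allen-Cahn equation at rate $a$ by pole placement, on a ball of radius $e^{-C\sqrt a\ln a}$. Estimates of this type give sufficient conditions on the data. They do not tell whether the admissible ball really shrinks. In finite dimension, high gains are known to be able to destroy the region of stability \cite{KM,SK}. We are not aware of an upper bound on $r$ for a Fredholm feedback.

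In this paper, we estimate the following two radii from above and from below:
$$
\begin{array}{l}
r(F)=\sup\{r\ge0:\ |v^0|_2\le r\mbox{ implies }|v(t)|_2\to0\mbox{ as }t\to+\infty\},\\[1mm]
\rho(F)=\sup\{r\ge0:\ |v^0|_2\le r\mbox{ implies }|v(t)|_2\to0\mbox{ and }\sup_{t\ge0}|v(t)|_2\le1\}.
\end{array}
$$
The first one measures the basin of attraction. We call the second one the stability threshold. Clearly $\rho(F)\le r(F)$. For $\la\notin\cN$ the $\la_j$ are distinct, and we set
\begin{equation}\label{defphi}
D(s)=\prod_{j\ge1}\frac{s+\la_j}{j^4\pi^4},\qquad
\phi=\sum_{j\ge1}\frac{\varphi_j}{b_jD'(-\la_j)},\qquad \kappa=\kappa(\la)=\phi'''(0).
\end{equation}
The coefficients of $\phi$ decay exponentially, see \eqref{Dprime}. We assume that
\begin{equation}\label{H}
\la\notin\cN\quad\mbox{and}\quad\kappa(\la)\ne0 .
\end{equation}

\begin{remark}
Condition \eqref{H} holds for every $\la\in(0,5\pi^2)$, that is, below the first critical value. It fails at only finitely many points of any bounded interval. See Proposition \ref{propA}.
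\end{remark}

We write $p\asymp q$ when $p/q$ lies between two positive constants independent of $a$. Our first result gives the order of the stability threshold.

\begin{theorem}\label{th1}
Assume \eqref{H}, and let $F=F_a$ and $\e_a=a^{14/3}e^{-2\sqrt2a^{1/4}}$.
\begin{enumerate}
\item[\rm(i)] There is $c>0$ such that, for all large $a\notin\cN_1$, the solutions with $|v^0|_2\le c\e_a$ stay in the unit ball. Moreover, for $0<\nu<a+\min_j\la_j$, \eqref{decay} holds with $r=c\e_a$ and some $C=C(a,\nu)$.
\item[\rm(ii)] Let $u\in L^2(0,1)$ satisfy $\kappa\langle\phi,u\rangle>0$. There are $c,C>0$ such that, for all large $a\notin\cN_1$ and all $\e\in[C\e_a,c]$, the solution with $v^0=\e u$ satisfies $\sup_{t\ge0}|v(t)|_2\ge c\sqrt a$.
\end{enumerate}
In particular, $\rho(F_a)\asymp a^{14/3}e^{-2\sqrt2a^{1/4}}$.
\end{theorem}

A solution which leaves the unit ball may still return to zero. Our second result provides small solutions which never do.

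\begin{theorem}\label{th2}
Assume \eqref{H}. For all large $a\notin\cN_1$, system \eqref{ks} with $F=F_a$ has a nonconstant time-periodic solution $v$, with period $\asymp a^{-4/3}$ and
$$
\max_t|v(t)|_2\asymp a^{10/3}e^{-\sqrt2a^{1/4}}.
$$
Consequently, for some $c,C>0$ independent of $a$,
\begin{equation}\label{basin}
c\,a^{14/3}e^{-2\sqrt2a^{1/4}}\le r(F_a)\le C\,a^{10/3}e^{-\sqrt2a^{1/4}} .
\end{equation}
\end{theorem}

Thus \eqref{decay} is false on every ball larger than the right hand side of \eqref{basin}, whatever the rate and the constant. In particular, the feedback laws $F_a$ do not achieve arbitrarily large decay rates on any fixed ball.

The same phenomena occur for pole placement. For large $a$, let $n$ be such that $\la_j<a$ exactly when $j\le n$. Fix $M\ge1$. Denote by $\mathcal P_{a,M}$ the set of laws $F=\sum_{j\le n}F_j\varphi_j$ which move the poles $-\la_1,\dots,-\la_n$ into $[-Ma,-a]$, that is,
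\begin{equation}\label{pp}
1+\sum_{j\le n}\frac{b_jF_j}{s+\la_j}=\prod_{j\le n}\frac{s+\sigma_j}{s+\la_j}\qquad\mbox{with }\sigma_1,\dots,\sigma_n\in[a,Ma].
\end{equation}

\begin{theorem}\label{th3}
Assume \eqref{H} and fix $M\ge1$. There are $c,C>0$ such that, for all large $a$ and all $F\in\mathcal P_{a,M}$, system \eqref{ks} has a nonconstant periodic solution of amplitude at most $Ca^3|F|_2^{-1}$, and
$$
c|F|_2^{-2}\le\rho(F)\le Ca^4|F|_2^{-2},\qquad r(F)\le Ca^3|F|_2^{-1}.
$$
Moreover, $\inf_{\mathcal P_{a,M}}\ln|F|_2=\frac4\pi a^{1/4}+O(\ln a)$. Hence $\sup_{\mathcal P_{a,M}}\ln\rho(F)=-\frac8\pi a^{1/4}+O(\ln a)$.
\end{theorem}

\begin{remark}
The escape in Theorem \ref{th1}(ii) is a nonlinear effect. By \eqref{lin1}, the linearized closed loop amplifies the data at most by a factor $C|F_a|_2\asymp a^{-1/2}e^{\sqrt2a^{1/4}}$, so data of size $\e_a$ stay exponentially small under the linearized flow. Theorem \ref{th3} shows that pole placement in $\mathcal P_{a,M}$ lowers the constant $2\sqrt2=2.82\dots$ in the threshold to $8/\pi=2.54\dots$, and no further.
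\end{remark}

\begin{remark}
Estimate \eqref{basin} gives the order of $\ln r(F_a)$, but leaves a factor $2$ open in the constant. We make no claim about arbitrary linear feedback laws. Switching laws avoid the obstruction: one can apply a fixed $F_{a_0}$ until the state enters the ball of Theorem \ref{th1}(i), and $F_a$ afterwards.
\end{remark}

Let us describe the mechanism informally. For large $a$, all the above laws are close to $L\phi$, where $L$ is an exponentially large number. At high frequencies the control has almost no linear effect on $\langle\phi,v\rangle$, and this is why the linear loop tolerates the gain $L$. The nonlinearity does not share this cancellation. Near the controlled end $\phi'(x)\approx\kappa x^2/2$, so the nonlinearity adds about $\frac14\kappa L\int x^2v^2dx$ to $f'$. A control of frequency $\om$ creates a boundary layer with $\int x^2v^2dx\approx\om^{-7/4}f^2$. The added term therefore matters as soon as $|f|\approx\om^{11/4}L^{-1}$, and data of size $\om^{11/4}L^{-2}$ produce such a control. For $F_a$, the relevant frequency is $\om\approx a^{4/3}$.

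Several ideas used below come from earlier work. Quadratic terms which are coercive in a negative fractional norm of the control appear in the obstructions to controllability of \cite{Marbach,CKN}. There they act on uncontrollable directions, whereas here every mode is controllable. That transient growth and quadratic terms combine to give small thresholds is a familiar idea in hydrodynamic stability \cite{TTRD}. Our periodic solution is found by harmonic balance, whose justification by fixed point methods is classical, see \cite{BCMS}.

Section \ref{sec2} describes the feedback laws for large $a$. Section \ref{sec3} solves the limit system for the Fourier coefficients of a periodic control. Theorem \ref{th1} is proved in Section \ref{sec4}, and Theorems \ref{th2} and \ref{th3} in Section \ref{sec5}. The appendix deals with condition \eqref{H}.

\section{Structure of the feedback laws}\label{sec2}

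From now on we assume \eqref{H}, except in the appendix, and $a$ is large. We treat two cases together.
\begin{itemize}
\item Case (F): $F=F_a$. We put $\sigma_j=\la_j+a$, $\theta=3/4$ and $\om_0=a^{4/3}/4$.
\item Case (P): $F\in\mathcal P_{a,M}$. We put $\sigma_j=\la_j$ for $j>n$, $\theta=1$ and $\om_0=\sum_{j\le n}(\sigma_j-\la_j)\asymp a^{5/4}$.
\end{itemize}
Constants depend only on $\la$ and $M$ unless stated otherwise. The symbol $o(1)$ refers to $a\to+\infty$, uniformly in $F$. Powers of complex numbers are principal.

Let $A=-\partial_x^4-\la\partial_x^2$, with domain $\{h\in H^4(0,1):h=h''=0\mbox{ at }0\mbox{ and }1\}$, so that $A\varphi_j=-\la_j\varphi_j$. On
$$
\Sigma=\{s:\ \re s\ge0,\ |s|\ge1,\ |s+\la_j|\ge1\mbox{ for all }j\}
$$
one has $|s+\la_j|\asymp|s|+j^4$. Hence
\begin{equation}\label{res}
|s|\,|(s-A)^{-1}g|_2+|s|^{1/2}|(s-A)^{-1}g|_{H^2}\le C|g|_2,\qquad s\in\Sigma .
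\end{equation}
Let $\Lambda(z)=\sin\sqrt z/\sqrt z$. Euler's product gives
\begin{equation}\label{euler}
D\big(z(\la-z)\big)=\Lambda(z)\Lambda(\la-z).
\end{equation}
Differentiating at $z=j^2\pi^2$, we get (by continuity if $\la=2j^2\pi^2$)
\begin{equation}\label{Dprime}
\frac1{D'(-\la_j)}=\frac{2(-1)^{j+1}j^2\pi^2(2j^2\pi^2-\la)}{\Lambda(\la-j^2\pi^2)}=O(j^5e^{-j\pi}).
\end{equation}
For large $s\in\Sigma$, the roots of $r^4+\la r^2+s=0$ with positive real part are $r_\pm=s^{1/4}e^{\pm i\pi/4}(1+O(|s|^{-1/2}))$, and $\re r_\pm\ge c|s|^{1/4}$. By \eqref{euler},
\begin{equation}\label{Dasym}
D(s)=\frac{\sinh r_+\sinh r_-}{r_+r_-}=\frac{e^{\sqrt2s^{1/4}}}{4\sqrt s}\big(1+O(|s|^{-1/4})\big).
\end{equation}

The response of the linear equation to the control is $G_s=-\sum_jb_j\varphi_j/(s+\la_j)$. It solves $G''''+\la G''+sG=0$ with $G(0)=G(1)=G''(1)=0$ and $G''(0)=1$. For nonzero $p,q$ with nonnegative real parts, define
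\begin{equation}\label{defw}
w(p,q)=\frac1{S^3P^2}+\frac2{SP^3},\qquad S=p^{1/4}+q^{1/4},\quad P=p^{1/2}+q^{1/2}.
\end{equation}

\begin{lemma}\label{lemG}
For $s\in\Sigma$ and $m=0,1,2$, one has $|G_s|_{H^2}\le C$ and $|x^mG_s|_2\asymp|s|^{-(5+2m)/8}$, uniformly in $s$. As $p,q\to\infty$ in $\Sigma$,
\begin{equation}\label{GG}
\int_0^1x^2G_pG_q\,dx=2\sqrt2\,w(p,q)+o\big(|pq|^{-7/8}\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemG}]
By compactness, it suffices to consider large $s$. Then
$$
G_s(x)=\frac1{r_+^2-r_-^2}\Big(\frac{\sinh r_+(1-x)}{\sinh r_+}-\frac{\sinh r_-(1-x)}{\sinh r_-}\Big),
$$
so $|\partial_x^lG_s|\le C|s|^{(l-2)/4}e^{-c|s|^{1/4}x}$ for $l\le2$. Let $\zeta=e^{i\pi/4}$ and
$$
g_s(x)=\frac{e^{-s^{1/4}\zeta x}-e^{-s^{1/4}\bar\zeta x}}{2is^{1/2}} .
$$
Extend $G_s$ by zero for $x>1$. Dominated convergence in the variable $|s|^{1/4}x$ gives
$$
|x^m(G_s-g_s)|_{L^2(0,\infty)}=o\big(|s|^{-(5+2m)/8}\big),\qquad |x^mg_s|_{L^2(0,\infty)}\asymp|s|^{-(5+2m)/8},
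$$
uniformly in $\arg s$. Finally, with $\alpha=p^{1/4}$, $\beta=q^{1/4}$, $y_1=\alpha\zeta+\beta\bar\zeta$ and $y_2=\alpha\bar\zeta+\beta\zeta$,
$$
\int_0^\infty x^2g_pg_q\,dx=\frac{\sqrt2S^{-3}+y_1^{-3}+y_2^{-3}}{2\alpha^2\beta^2}
=\frac{(S^2-P)^2(P+2S^2)}{\sqrt2\,\alpha^2\beta^2S^3P^3}=2\sqrt2\,w(p,q).
$$
Here we used $y_1+y_2=\sqrt2S$, $y_1y_2=P$ and $S^2-P=2\alpha\beta$.
\end{proof}

We now turn to the closed loop. With $F_j=\langle F,\varphi_j\rangle$, put
$$
\Delta(s)=1-F(G_s)=1+\sum_j\frac{b_jF_j}{s+\la_j},\qquad E(s)=\prod_j\frac{s+\sigma_j}{j^4\pi^4},\qquad L=E(0).
$$
Product formulas such as the next one are known, see \cite{GHMXZ,MK}. We give a short proof for the kernel \eqref{kernel}.

\begin{lemma}\label{lemprod}
One has $\Delta=E/D$. In particular, $b_jF_j=E(-\la_j)/D'(-\la_j)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemprod}]
In case (P) this is \eqref{pp}. In case (F), by \eqref{kernel}, the function $k_j(x)=\int_0^1k(x,y)\varphi_j(y)dy$ solves
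$$
k_j''''+\la k_j''+(a-\la_j)k_j=a\varphi_j,\qquad k_j(0)=k_j(1)=k_j''(1)=0,\quad k_j''(0)=F_j .
$$
Hence $\langle k_j,\varphi_m\rangle=\delta_{mj}-b_mF_j/(\la_m+a-\la_j)$. The condition $k_y(\cdot,0)=0$ gives $\sum_jb_j\langle k_j,\varphi_m\rangle=0$, that is, $\Delta(-\la_m-a)=0$ for all $m$. Thus $D\Delta/E$ is entire. For large integers $N$, on the circles
$$
\Gamma_N=\{|s|=(N+\tfrac12)^4\pi^4\}
$$
one has $|s+\la_j|\ge c|(N+\frac12)^4-j^4|$. So $\sum_j|s+\la_j|^{-1}$ and $\sum_jb_j^2|s+\la_j|^{-2}$ tend to $0$ uniformly on $\Gamma_N$ as $N\to\infty$. Therefore $E/D$ and $\Delta$ tend to $1$ there, and the maximum principle gives $D\Delta/E=1$.
\end{proof}

\begin{lemma}\label{lemDelta}
In case (F), $L\asymp a^{-1/2}e^{\sqrt2a^{1/4}}$. In case (P), the least value of $\ln L$ is $\frac4\pi a^{1/4}+O(\ln a)$. In both cases $|\Delta|\ge1$ on $\Sigma$, and
\begin{equation}\label{Dhigh}
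\Delta(s)=\exp\big((\om_0/s)^\theta\big)+o(1)\quad\mbox{uniformly for }\re s\ge0,\ |s|\ge\om_0 .
\end{equation}
In case (F), moreover,
\begin{equation}\label{Dlow}
|\Delta(i\xi)|\ge c(\om_0/\xi)^2\quad\mbox{for real $\xi$ with }1\le|\xi|\le\om_0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemDelta}]
Since $\sigma_j\ge|\la_j|$, every factor of $\Delta(s)=\prod_j(s+\sigma_j)/(s+\la_j)$ has modulus at least $1$ on $\Sigma$.

In case (F), $E(s)=D(s+a)$. The estimate of $L$ and \eqref{Dhigh} follow from \eqref{Dasym}, because
$$
\sqrt2\big((s+a)^{1/4}-s^{1/4}\big)=(\om_0/s)^{3/4}+O(a^2|s|^{-7/4}).
$$
Let $y=\max(a,|\xi|)$. There are at least $cy^{1/4}$ indices with $y\le\la_j\le2y$, and each gives a factor of $\Delta(i\xi)$ of modulus at least $1+ca/y$. Hence
$$
\ln|\Delta(i\xi)|\ge cay^{-3/4}\ge c\min\{a^{1/4},(\om_0/|\xi|)^{3/4}\},
$$
which implies \eqref{Dlow}.

In case (P), $\ln\Delta(s)=\om_0/s+O(na^2|s|^{-2})$ for $|s|\ge\om_0$, which gives \eqref{Dhigh}. The number $L$ is least when $\sigma_1=\dots=\sigma_n=a$, and then $L\asymp a^n(\pi^nn!)^{-4}$. We conclude by Stirling's formula, since $n=a^{1/4}/\pi+O(1)$.
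\end{proof}

In particular, $L$ grows faster than any power of $a$. We will use this repeatedly.

Let $\psi_s=(s-A)^{-1}F$, so that $\psi_s'(0)=\Delta(s)-1$. For $g\in L^2(0,1)$, the problem
$$
sV+V''''+\la V''=g,\qquad V(0)=V(1)=V''(1)=0,\quad V''(0)=F(V)
$$
is solved by
\begin{equation}\label{R}
V=\cR(s)g=(s-A)^{-1}g+\frac{\langle\psi_s,g\rangle}{\Delta(s)}G_s,\qquad\mbox{with}\quad F(V)=\frac{\langle\psi_s,g\rangle}{\Delta(s)} .
\end{equation}
Both expressions are holomorphic wherever $E(s)\ne0$. Indeed, if $E(-\la_j)\ne0$, then $F_j\ne0$ and the poles at $-\la_j$ cancel.

\begin{lemma}\label{lempsi}
One has $F/L\to\phi$ in $L^2(0,1)$, and hence $|F|_2\asymp L$. For $|s|\le1$,
\begin{equation}\label{Rlow}
|\cR(s)g|_{H^2}+|F(\cR(s)g)|\le C|g|_2 .
\end{equation}
For $s\in\Sigma$ and $x\in[0,1]$,
\begin{equation}\label{psi}
\psi_s'(x)=\Delta(s)+\frac Ls\Big(\frac{\kappa_s}2x^2+O(x^4)\Big)+O(a^5),
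\end{equation}
where $|\kappa_s|\le C$. Uniformly for $s\in\Sigma$ with $|s|\ge\om_0$, one has $\kappa_s=\kappa+o(1)$ and $|s\psi_s/L-\phi|_2=o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lempsi}]
We have $\sigma_m\ge a/2$ and $\sum_m1/\sigma_m=O(a^{-3/4})$. So $E(s)/L=\prod_m(1+s/\sigma_m)$ tends to $1$ locally uniformly, and has modulus at most $1$ on $[-a,0]$. Write
$$
F=L\phi_a+F^\sharp,\qquad \phi_a=\frac1L\sum_{\la_j<a}F_j\varphi_j .
$$
By Lemma \ref{lemprod}, \eqref{Dprime} and dominated convergence, $\phi_a\to\phi$ in the domain of every power of $A$.

We claim that $|F^\sharp|_2\le Ca^5$. In case (P), $F^\sharp=0$. In case (F), let $\la_j\ge a$. Then $a-\la_j=z(\la-z)$ for some $z\in[\la,j^2\pi^2]$, so $|D(a-\la_j)|\le e^{j\pi}$ by \eqref{euler}. Hence $|F_j|\le Cj^4$, which suffices for $j\le a$. For $j>a$, we use
$$
b_jF_j=a\prod_{m\ne j}\Big(1+\frac a{\la_m-\la_j}\Big),\qquad\sum_{m\ne j}\frac1{|\la_m-\la_j|}\le\frac{C\ln j}{j^3},
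$$
and get $|F_j|\le Ca/j$. This proves the claim, and therefore $F/L\to\phi$.

Fix a circle centered at $0$, of radius larger than $1$, which contains no $-\la_j$. On this circle $|\Delta|\asymp L$ and $|\psi_s|_2\le CL$. So \eqref{Rlow} holds there, and it holds inside by the maximum principle.

For $s\in\Sigma$, let $\chi=s(s-A)^{-1}\phi_a=\phi_a+(s-A)^{-1}A\phi_a$. In the domain of $A^2$, and so in $C^5([0,1])$, $\chi$ is bounded and $\chi-\phi_a=O(|s|^{-1})$. Also $\chi''(0)=\chi''''(0)=0$. By \eqref{res}, $\psi_s-L\chi/s=(s-A)^{-1}F^\sharp$ is $O(a^5)$ in $C^1$ and $O(a^5/|s|)$ in $L^2$. We now apply Taylor's formula to $\chi'(x)-\chi'(0)$ and use $\psi_s'(0)=\Delta(s)-1$. This gives \eqref{psi} with $\kappa_s=\chi'''(0)$, as well as the last two assertions.
\end{proof}

\section{Solvability of the limit system}\label{sec3}

Let $u=(u_k)_{k\ge1}\in\ell^1$ be a complex sequence, extended by $u_0=0$ and $u_{-k}=\bar u_k$. For $k\ge1$, $\gamma\in[0,1/4]$ and $\theta\in\{3/4,1\}$, set
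$$
B_k(u)=\sum_{\substack{l+m=k\\ l,m\in\Z\setminus\{0\}}}w_{l,m}u_lu_m,\quad w_{l,m}=w(il,im),\qquad
d_k(\gamma)=ik\exp\Big(\gamma(ik)^{-\theta}-\gamma\cos\frac{\theta\pi}2\Big).
$$
We will see in Section \ref{sec5} that the rescaled Fourier coefficients of a periodic control solve a perturbation of the system $d_k(\gamma)u_k=B_k(u)$. The unknown $\gamma$ determines the frequency. Let $\cK$ be the closed convex set of all $u\in\ell^1$ such that
$$
u_1\in[4.2,\,5.2],\quad|u_2|\le2.35,\quad|u_3|\le0.16\,u_1,\quad|u_4|\le0.23,\quad\sum_{k\ge5}|u_k|\le0.12 .
$$

\begin{theorem}\label{thHB}
Let $\theta\in\{3/4,1\}$. There exist $\gamma_0\in(0,1/4)$ and $\delta>0$ with the following property. Let $e:[\gamma_0,1/4]\times\cK\to\ell^1$ be continuous, with relatively compact range and $|e|_{\ell^1}\le\delta$. Then the system
\begin{equation}\label{HB}
u_k=\frac{B_k(u)}{d_k(\gamma)}+e_k(\gamma,u),\qquad k\ge1,
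\end{equation}
has a solution $(\gamma,u)\in[\gamma_0,1/4]\times\cK$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thHB}]
We keep three harmonics explicitly and estimate all the others. The numbers below are evaluations of the elementary formula \eqref{defw}.

\medskip\noindent{\bf Step 1: bounds on the coefficients and the remainders.}
For $l,m\ge1$, the number $w_{l,m}$ has argument $-7\pi/8$, and its modulus decreases in $l$ and in $m$. For $w_{l,-m}$ one has
$$
|S|^2=\sqrt l+\sqrt m+\sqrt2(lm)^{1/4},\qquad|P|^2=l+m .
$$
So $|w_{l,-m}|\le W_{l,m}:=|S|^{-3}|P|^{-2}+2|S|^{-1}|P|^{-3}$, and $W_{l,m}$ also decreases in $l$ and in $m$. Rounded to five decimals,
$$
\begin{array}{ll}
|w_{1,1}|=0.15625,&\quad w_{2,-1}=0.23023\,e^{-0.52839\,i},\\[1mm]
|w_{1,2}|=0.08128,&\quad w_{3,-1}=0.14181\,e^{-0.81530\,i}.
\end{array}
$$
Furthermore, $|w_{1,3}|\le0.0532$, $|w_{2,2}|\le0.0465$, and $|w_{l,m}|\le0.0386$ for $l,m\ge1$ with $l+m\ge5$. We also have the upper bounds
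$$
\begin{array}{c|c|c|c|c|c|c|c}
W_{3,2}&W_{4,3}&W_{4,2}&W_{5,3}&W_{4,1}&W_{5,2}&W_{5,1}&W_{6,1}\\ \hline
0.0934&0.0518&0.0686&0.0412&0.0979&0.0529&0.0723&0.0560
\end{array}
$$
For $\gamma\in[0,1/4]$, one has $|d_1|=1$, $0.9k\le|d_k|\le k$, and
$$
|d_2|\ge1.92,\quad|d_3|\ge2.84,\quad|d_4|\ge3.75,\quad|d_k|\ge4.6\ \mbox{ for }k\ge5 .
$$
Define $r_1,r_2,r_3$, as functions of $(\gamma,u)$, by
$$
\begin{array}{l}
B_1+d_1e_1=u_1(2w_{2,-1}u_2+r_1),\\[1mm]
B_2+d_2e_2=w_{1,1}u_1^2+2w_{3,-1}u_3u_1+r_2,\\[1mm]
B_3+d_3e_3=u_1(2w_{1,2}u_2+r_3).
\end{array}
$$
We use the formula $B_k=\sum_{l=1}^{k-1}w_{l,k-l}u_lu_{k-l}+2\sum_{m\ge1}w_{k+m,-m}u_{k+m}\bar u_m$. On $\cK$ we have $|u_3|\le0.832$, $\sum_{k\ge3}|u_k|\le1.182$ and $|u|_{\ell^1}\le8.732$. Hence, for small $\delta$,
\begin{align*}
|r_1|&\le2W_{3,2}(0.16)(2.35)+2W_{4,3}(0.23)(0.16+0.12/4.2)+\delta<0.075,\\
|r_2|&\le2W_{4,2}(0.23)(2.35)+2W_{5,3}(0.12)(0.832)+2\delta<0.083,\\
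|r_3|&\le2W_{4,1}(0.23)+2W_{5,2}(0.12)(2.35)/4.2+\delta<0.053,\\
|B_4|&\le2(0.0532)(5.2)(0.832)+0.0465(2.35)^2+2W_{5,1}(0.12)(5.2)<0.81,\\
\sum_{k\ge5}|B_k|&\le0.0386\big[2(5.2)(0.35)+2(2.35)(1.182)+1.182^2\big]+2W_{6,1}(0.12)(8.732)<0.53 .
\end{align*}

\medskip\noindent{\bf Step 2: elimination of the first three equations.}
Put
\begin{equation}\label{elim}
\tilde u_2=\frac{d_1-r_1}{2w_{2,-1}},\qquad z=\frac{2w_{1,2}\tilde u_2+r_3}{d_3},\qquad T=\frac{d_2\tilde u_2-r_2}{w_{1,1}+2w_{3,-1}z}.
\end{equation}
By Step 1, $2<|\tilde u_2|<2.335$ and $|z|<0.153$. The first three equations of \eqref{HB} hold as soon as
\begin{equation}\label{three}
u_2=\tilde u_2,\qquad u_3=zu_1,\qquad u_1^2=T .
\end{equation}
We thus need $T$ to be positive. From \eqref{elim},
$$
T=T_0\,\frac{(1-r_1/d_1)\big(1-r_2/(d_2\tilde u_2)\big)}{1+r_4},
$$
where
$$
T_0=\frac{d_1d_2}{2w_{2,-1}w_{1,1}(1+q)},\quad q=\frac{2w_{3,-1}w_{1,2}d_1}{w_{1,1}w_{2,-1}d_3},\quad
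r_4=\frac{2w_{3,-1}(r_3-r_1w_{1,2}/w_{2,-1})}{w_{1,1}d_3(1+q)} .
$$
The numbers $T_0$ and $q$ depend only on $\gamma$. Let $\beta=\gamma\sin(\theta\pi/2)$. With errors below $10^{-4}$,
$$
|q|=\frac{0.64082}{|d_3|},\qquad\arg q=-0.28691-\beta(1-3^{-\theta}),
$$
$$
\arg T_0=0.13569-\beta(1+2^{-\theta})-\arg(1+q).
$$
It follows that $1.19<|1+q|<1.226$ and $21.7<|T_0|<23.37$. We also get $|r_2/(d_2\tilde u_2)|<0.022$ and $|r_4|<0.043$. Therefore
\begin{equation}\label{logT}
|\ln(T/T_0)|\le-\ln(0.925\cdot0.978\cdot0.957)<0.145 .
\end{equation}
In particular, $4.2^2<|T|<5.2^2$ and $|\arg T|<1$.

The formula for $\arg T_0$ gives $\arg T_0>0.18$ at $\gamma=0$. At $\gamma=1/4$ it gives $\arg T_0<-0.156$ for both values of $\theta$. Choose $\gamma_0>0$ so small that $\arg T_0>0.15$ at $\gamma_0$. By \eqref{logT}, for every $u\in\cK$,
\begin{equation}\label{sign}
\arg T>0\ \mbox{ if }\gamma=\gamma_0,\qquad\arg T<0\ \mbox{ if }\gamma=1/4 .
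\end{equation}

\medskip\noindent{\bf Step 3: the fixed point.}
Let $\tilde\gamma$ be the point of $[\gamma_0,1/4]$ nearest to $\gamma+\arg T$. Let $\tilde u_2$ be given by \eqref{elim}, and let
$$
\tilde u_1=|T|^{1/2},\qquad\tilde u_3=z\tilde u_1,\qquad\tilde u_k=B_k/d_k+e_k\quad(k\ge4).
$$
Since $0.81/3.75<0.23$ and $0.53/4.6<0.12$, the continuous map $(\gamma,u)\mapsto(\tilde\gamma,\tilde u)$ sends $[\gamma_0,1/4]\times\cK$ into itself when $\delta$ is small. Its range is relatively compact, because $(B_k)$ is bounded in $\ell^1$, $|d_k|\ge0.9k$, and $e$ has relatively compact range. By Schauder's theorem it has a fixed point. At this point, $\arg T>0$ would force $\gamma=1/4$, and $\arg T<0$ would force $\gamma=\gamma_0$. Both contradict \eqref{sign}. So $T>0$, and \eqref{three} and \eqref{HB} hold.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{sec4}

The proof has two steps. Both are written for the cases (F) and (P).

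\begin{center}{\bf Step 1: stability below the threshold}\end{center}

Put $\mu=\om_0$ in case (F) and $\mu=1$ in case (P). By Lemma \ref{lemDelta},
\begin{equation}\label{mult}
m(\xi):=\frac1{|\xi||\Delta(i\xi)|}\le C\min\Big\{\frac{|\xi|}{\mu^2},\frac1{|\xi|}\Big\}\qquad\mbox{for }|\xi|\ge1 .
\end{equation}
Let $X=C_b^0([0,\infty);L^2)\cap L^2(0,\infty;H^2\cap H^1_0)$, and let
$$
[v]^2=\int_0^1x^2|v(\cdot,x)|^2_{L^4(0,\infty)}dx .
$$
Then $[v]\le C|v|_X$. We denote the Laplace transform in time by a hat. The embedding $\dot H^{1/4}(\R)\subset L^4(\R)$ gives
\begin{equation}\label{sob}
[v]^2\le C\int_\R|\xi|^{1/2}|x\hat v(i\xi)|_2^2\,d\xi .
\end{equation}

Let $y,z\in X$, $g=-\frac12(yz)_x$ and $N=|y|_X|z|_X$. Both $g$ and $yz$ have norm at most $CN$ in $L^2(0,\infty;L^2)$. Let $v$ solve the linear equation $v_t+v_{xxxx}+\la v_{xx}=g$, with the boundary and initial conditions of \eqref{ks}. It grows at most exponentially, and $\hat v(s)=\cR(s)(v^0+\hat g(s))$ for large $\re s$. For fixed $a$, the operator $\cR(s)$ on $L^2$ is holomorphic and $O((1+|s|)^{-1})$ in $\re s\ge0$. By the Paley-Wiener theorem, $v\in L^2(0,\infty;L^2)$ and the formula for $\hat v$ holds on the imaginary axis.

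For $|\xi|\le1$, \eqref{Rlow} gives $|\hat v(i\xi)|_2+|\hat f(i\xi)|\le C(|v^0|_2+|\hat g(i\xi)|_2)$. For $|\xi|\ge1$, \eqref{R} reads
$$
\hat v=(i\xi-A)^{-1}(v^0+\hat g)+\hat fG_{i\xi},\qquad
\Delta(i\xi)\hat f=\langle\psi_{i\xi},v^0\rangle+\frac12\int_0^1\psi_{i\xi}'\,\widehat{yz}\,dx .
$$
By \eqref{res}, \eqref{psi} and $|\Delta|\ge1$, it follows that
$$
|\hat f(i\xi)|\le CLm(\xi)\Big(|v^0|_2+\int_0^1x^2|\widehat{yz}|\,dx\Big)+Ca^5\int_0^1|\widehat{yz}|\,dx .
$$
By Minkowski's inequality and Plancherel's theorem, the norms of the two integrals in $L^2(d\xi)$ are at most $C[y][z]$ and $CN$, respectively. This bounds $f$ in $L^2(0,\infty)$ and $v$ in $L^2(0,\infty;L^2)$. The energy inequality $\frac d{dt}|v|_2^2+|v_{xx}|_2^2\le C(|v|_2^2+f^2+|g|_2^2)$ then yields
\begin{equation}\label{lin1}
|v|_X\le CL|v^0|_2+CL[y][z]+Ca^5N .
\end{equation}
Next, $|\xi|^{1/4}|xG_{i\xi}|_2\le C|\xi|^{-5/8}$ by Lemma \ref{lemG}. By \eqref{mult}, on $\{|\xi|\ge1\}$ the function $|\xi|^{-5/8}m(\xi)$ is $O(\mu^{-9/8})$ in $L^2$ and $O(\mu^{-13/8})$ in $L^\infty$. Hence \eqref{sob} and \eqref{res} give
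\begin{equation}\label{lin2}
[v]\le CL\mu^{-9/8}|v^0|_2+CL\mu^{-13/8}[y][z]+Ca^5N .
\end{equation}

Endow $X$ with the norm $|v|_*=[v]+\mu^{-2}|v|_X$. Since $N\le\mu^4|y|_*|z|_*$ and $L$ dominates all powers of $a$, \eqref{lin1} and \eqref{lin2} imply
$$
|v|_*\le C_0L\mu^{-9/8}|v^0|_2+C_0L\mu^{-13/8}|y|_*|z|_* .
$$
Take $z=y$. The map $y\mapsto v$ is the sum of a constant and a quadratic map. It is a contraction of the ball of radius $2C_0L\mu^{-9/8}|v^0|_2$ provided that
\begin{equation}\label{small}
|v^0|_2\le\frac{\mu^{11/4}}{8C_0^2L^2}.
\end{equation}
Its fixed point is the solution of \eqref{ks}, and
\begin{equation}\label{global}
|v|_X\le2C_0L\mu^{7/8}|v^0|_2\le1
\end{equation}
for large $a$. Since $v\in L^2(0,\infty;L^2)$, the norm $|v(t)|_2$ takes arbitrarily small values. Applying \eqref{global} from such times on, we get $v(t)\to0$.

In case (F), $\mu^{11/4}L^{-2}\asymp\e_a$. By \eqref{global}, all solutions satisfying \eqref{small} enter the ball provided by \cite[Theorem 1.2]{CL} before a time depending only on $a$ and $\nu$. Until then they obey the linear bound \eqref{global}. So \eqref{decay} holds on the whole ball \eqref{small}. This proves (i).

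\begin{center}{\bf Step 2: escape above the threshold}\end{center}

Let $s=\om_0$. We claim that there are $c_1\in(0,1]$ and $C>0$ such that every solution of \eqref{ks} with
\begin{equation}\label{bounded}
\sup_{t\ge0}|v(t)|_2\le c_1s^{3/8}
\end{equation}
satisfies
\begin{equation}\label{claim}
\frac s{\kappa L}\langle\psi_s,v^0\rangle\le C\big(s^{11/4}L^{-2}+|v^0|_2^2\big).
\end{equation}
The constants below do not depend on $c_1$, which is chosen at the end. Put
$$
\Vert h\Vert^2=\int_0^\infty e^{-st}|h(t)|_2^2\,dt,\qquad Y=\Vert xv\Vert .
$$

We first absorb part of the nonlinearity into the control. With $\tilde f=f-\frac12|v|_2^2$, equation \eqref{modes} becomes
$$
v_j'+\la_jv_j=-b_j\tilde f+n_j,\qquad n_j=\frac12\int_0^1\big(\varphi_j'(x)-\varphi_j'(0)\big)v^2dx,
$$
and $|n_j|\le Cj^2|v|_2|xv|_2$. Write $v=V+h$, where $h_j'+\la_jh_j=n_j$ and $h(0)=v^0$. The Laplace transform of $V$ is $H(p)G_p$, where $H$ is the Laplace transform of $\tilde f$. Since $\sum_jj^4(s+j^4)^{-2}\le Cs^{-3/4}$, Young's inequality and \eqref{bounded} give
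\begin{equation}\label{hest}
\Vert h\Vert\le C|v^0|_2+Cc_1Y,\qquad\mbox{and so}\quad\Vert xV\Vert\le C(Y+|v^0|_2).
\end{equation}
By Plancherel's theorem on the line $\re p=s/2$ and Lemma \ref{lemG}, $\Vert x^2V\Vert\le Cs^{-1/4}\Vert xV\Vert$. Hence
\begin{equation}\label{x2}
\Vert x^2v\Vert\le C(s^{-1/4}+c_1)Y+C|v^0|_2 .
\end{equation}
For the same reason, the norm of $p^{-7/8}H(p)$ in the Hardy space of $\{\re p>s/2\}$ is at most $C\Vert xV\Vert$. Evaluation at $p=s$ has norm $O(s^{-1/2})$ on this space. Thus
\begin{equation}\label{point}
|H(s)|\le Cs^{3/8}(Y+|v^0|_2).
\end{equation}

We also need a rough bound without the weight $x$. We have $|f|\le CL|v|_2$ and $|v_x(t,0)|\le C|v|_2^{1/4}|v_{xx}|_2^{3/4}$. So \eqref{energy} gives $\frac d{dt}|v|_2^2+|v_{xx}|_2^2\le CL^{8/5}|v|_2^2$, whence
$$
\Vert v_{xx}\Vert\le|v^0|_2+CL^{4/5}\Vert v\Vert .
$$
For $0<\ell\le1/2$, scaling shows that $|v|_{L^2(0,\ell)}\le C|v|_{L^2(\ell,2\ell)}+C\ell^2|v_{xx}|_2$. Therefore $\Vert v\Vert\le C\ell^{-1}Y+C\ell^2\Vert v_{xx}\Vert$. Choosing $\ell$ to be a small multiple of $L^{-2/5}$, we obtain
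\begin{equation}\label{rough}
\Vert v\Vert\le CL^{2/5}Y+|v^0|_2 .
\end{equation}

Now take the Laplace transform of \eqref{modes} at $s$, multiply it by $F_j/(s+\la_j)$ and sum over $j$. Since $f=F(v)$ and $H(s)=\hat f(s)-\frac12\Vert v\Vert^2$, we find
$$
\Delta(s)H(s)=\langle\psi_s,v^0\rangle+\frac12\int_0^\infty\!\!\int_0^1e^{-st}\big(\psi_s'(x)-\Delta(s)\big)v^2\,dx\,dt .
$$
Multiply by $s/(\kappa L)$. By \eqref{psi}, and since $|\Delta(s)|\le C$ by \eqref{Dhigh},
$$
\frac s{\kappa L}\langle\psi_s,v^0\rangle+\frac15Y^2\le C\Vert x^2v\Vert^2+\frac{Csa^5}L\Vert v\Vert^2+\frac{Cs}L|H(s)| .
$$
By \eqref{x2}, \eqref{point} and \eqref{rough}, the right hand side is at most
$$
C\big(s^{-1/2}+c_1^2+sa^5L^{-1/5}\big)Y^2+C|v^0|_2^2+\frac{Cs^{11/8}}L(Y+|v^0|_2).
$$
For small $c_1$ and large $a$, the coefficient of $Y^2$ is less than $1/10$. Young's inequality then gives \eqref{claim}.

Finally, let $v^0=\e u$ with $\kappa\langle\phi,u\rangle>0$. By Lemma \ref{lempsi}, for large $a$ the left hand side of \eqref{claim} is at least $\e\langle\phi,u\rangle/(2\kappa)$. So there are $c,C>0$, depending also on $u$, such that \eqref{claim} fails whenever
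\begin{equation}\label{escape}
C\om_0^{11/4}L^{-2}\le\e\le c .
\end{equation}
For these $\e$, we must have $\sup_t|v(t)|_2>c_1\om_0^{3/8}$. In case (F), $\om_0^{11/4}L^{-2}\asymp\e_a$ and $\om_0^{3/8}\asymp\sqrt a$. This proves (ii). Taking $u=\kappa\phi$ gives $\rho(F_a)\le C\e_a$, and the proof of Theorem \ref{th1} is complete.\qed

\section{Proofs of Theorems \ref{th2} and \ref{th3}}\label{sec5}

Both theorems rest on the following statement.

\begin{proposition}\label{propper}
Assume \eqref{H}. In the cases (F) and (P), for large $a$, system \eqref{ks} has a nonconstant periodic solution with period $\asymp\om_0^{-1}$ and $\max_t|v(t)|_2\asymp\om_0^{17/8}L^{-1}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{propper}]
Let $\gamma_0$ and $\delta$ be given by Theorem \ref{thHB}. For $(\gamma,u)\in[\gamma_0,1/4]\times\cK$, set
$$
\om=\om_0\gamma^{-1/\theta}\asymp\om_0,\qquad\eta=\frac{\sqrt2\,\om^{11/4}}{\kappa L}\,e^{\gamma\cos(\theta\pi/2)} .
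$$
In this proof, subscripts denote Fourier coefficients in time. Let $\cW$ be the space of sequences $(v_k)_{k\in\Z}$ in $\ell^1(\Z;H^2\cap H_0^1)$ with $v_{-k}=\bar v_k$. Such a sequence represents the real function $\sum_kv_k(x)e^{ik\om t}$, and the product of functions is a bounded bilinear map on $\cW$.

Define $U\in\cW$ by $U_0=0$ and $U_k=\eta u_kG_{ik\om}$ for $k\ne0$. By Lemma \ref{lemG}, $|U|_\cW\le C|\eta|$. We look for $v=U+h$ with
\begin{equation}\label{heq}
h_0=\cR(0)g_0,\qquad h_k=(ik\om-A)^{-1}g_k\quad(k\ne0),\qquad g=-\tfrac12(v^2)_x .
\end{equation}
By \eqref{res} and \eqref{Rlow}, the operators in \eqref{heq} are bounded from $L^2$ to $H^2\cap H_0^1$, uniformly in $k$, $\gamma$ and $a$. Since $\eta\to0$, the contraction principle gives a solution $h$ with $|h|_\cW\le C\eta^2$. It depends continuously on $(\gamma,u)$.

By \eqref{R}, we have $v_k=\cR(ik\om)g_k$ for all $k\in\Z$ as soon as
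\begin{equation}\label{Phi}
u_k=\Phi_k(\gamma,u):=\frac1{2\eta\Delta(ik\om)}\int_0^1\psi_{ik\om}'\,(v^2)_k\,dx,\qquad k\ge1 .
\end{equation}
In that case $v\in C^0(\R;H^2\cap H_0^1)$ satisfies \eqref{modes} with $f=F(v)$, so it is a periodic solution of \eqref{ks}.

Let $e_k=\Phi_k-B_k/d_k$. For fixed $a$, \eqref{res} shows that $|\psi'_{ik\om}|_{L^\infty}\to0$ as $k\to\infty$, uniformly in $\gamma$. Also $|\Delta(ik\om)|\ge1$, and $v^2$ is bounded in $\cW$. Hence $e$ is a continuous map into $\ell^1$ with relatively compact range.

We now show that $|e|_{\ell^1}=o(1)$, uniformly in $(\gamma,u)$. By \eqref{Dhigh} and \eqref{psi},
$$
\Delta(ik\om)=e^{\gamma(ik)^{-\theta}}+o(1),\qquad
\psi'_{ik\om}(x)=\frac L{ik\om}\Big(\frac{\kappa+o(1)}2x^2+O(x^4)\Big)+O(a^5),
$$
uniformly in $k\ge1$. We estimate three contributions to $\Phi$ in $\ell^1$.
\begin{itemize}
\item Replacing $v^2$ by $U^2$ causes an error $O(L\eta^2)=o(1)$, since $|v^2-U^2|_\cW\le C|\eta|^3$.
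\item The term $O(a^5)$ contributes $O(a^5|\eta|)=o(1)$.
\item By Lemma \ref{lemG}, the term $O(x^4)$ contributes $O(L\om^{-1}|\eta|\om^{-9/4})=O(\om^{-1/2})$.
\end{itemize}
Since $w$ is homogeneous of degree $-7/4$, \eqref{GG} gives, in $\ell^1$,
$$
\int_0^1x^2(U^2)_k\,dx=2\sqrt2\,\eta^2\om^{-7/4}\big(B_k(u)+o(1)\big).
$$
By the choice of $\eta$, it follows that
$$
\Phi_k=\frac{\eta\kappa L\om^{-11/4}}{\sqrt2\,ik\,e^{\gamma(ik)^{-\theta}}}B_k(u)+o(1)=\frac{B_k(u)}{d_k(\gamma)}+o(1)\qquad\mbox{in }\ell^1 .
$$

Thus $|e|_{\ell^1}\le\delta$ for large $a$, and Theorem \ref{thHB} gives a solution of \eqref{Phi}. By Lemma \ref{lemG} and $u_1\ge4.2$,
$$
c|\eta|\om^{-5/8}\le|v_1|_2\le\max_t|v(t)|_2\le\sum_k|v_k|_2\le C|\eta|\om^{-5/8}.
$$
Here $|\eta|\om^{-5/8}\asymp\om_0^{17/8}L^{-1}$. Since $v_1\ne0$, the solution is nonconstant and its least period is $2\pi/\om$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
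In case (F), $\om_0\asymp a^{4/3}$ and $\om_0^{17/8}L^{-1}\asymp a^{10/3}e^{-\sqrt2a^{1/4}}$ by Lemma \ref{lemDelta}. The solution of Proposition \ref{propper} does not tend to zero, which gives the upper bound in \eqref{basin}. The lower bound is Theorem \ref{th1}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
In case (P), $|F|_2\asymp L$ and $\om_0\asymp a^{5/4}$. The bounds on $\rho(F)$ follow from \eqref{small} with $\mu=1$ and from \eqref{escape} with $u=\kappa\phi$, since $\om_0^{11/4}\le Ca^4$. The periodic solution and the bound on $r(F)$ come from Proposition \ref{propper}, since $\om_0^{17/8}\le Ca^3$. The last assertions follow from Lemma \ref{lemDelta}.
\end{proof}

\appendix
\section{On the condition \eqref{H}}

\begin{proposition}\label{propA}
The function $\kappa$ extends meromorphically to $\mathbb C$ and is positive on $(0,5\pi^2)$. In particular, the set of $\la>0$ for which \eqref{H} fails is locally finite and contained in $[5\pi^2,+\infty)$.
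\end{proposition}

\begin{proof}[Proof of Proposition \ref{propA}]
By \eqref{defphi}, $\kappa=-\sum_jj^2\pi^2/D'(-\la_j)$. By \eqref{Dprime}, each term is meromorphic in $\la$. On a compact subset of $\mathbb C$, the terms with large $j$ are holomorphic and $O(j^7e^{-j\pi})$. So $\kappa$ is meromorphic.

Let $0<\la<5\pi^2=\min\cN$, and let $z_j=j^2\pi^2-\la/2$, so that $\la_j=z_j^2-\la^2/4$. For $s$ on the circles $\Gamma_N$ of Lemma \ref{lemprod}, a comparison of the factors and \eqref{euler} give $|D(s)|\ge c|D(-|s|)|\ge e^{cN}$ for large $N$. We apply the residue theorem to $1/D(s)$, and to $\sqrt{\la^2/4-s}/D(s)$ in the plane cut along $[\la^2/4,+\infty)$. This gives
$$
\sum_j\frac1{D'(-\la_j)}=0,\qquad\sum_j\frac{|z_j|}{D'(-\la_j)}=-\frac1\pi\int_{\la^2/4}^\infty\frac{\sqrt{s-\la^2/4}}{D(s)}\,ds .
$$
Hence
$$
\kappa=-\sum_j\frac{z_j}{D'(-\la_j)}=\frac1\pi\int_{\la^2/4}^\infty\frac{\sqrt{s-\la^2/4}}{D(s)}\,ds+2\sum_{z_j<0}\frac{|z_j|}{D'(-\la_j)} .
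$$
The integral is positive. Since $\la<5\pi^2$, only $j=1$ can occur in the last sum. Moreover $-\la_1$ is the largest zero of $D$, so $D'(-\la_1)>0$. Therefore $\kappa>0$.
\end{proof}

\end{document}
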